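# A Short Proof of Optimality Conditions for Nonsmooth Generalized Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a corrected form of a theorem of Chen and Chen on generalized semi-infinite programs with Lipschitz data. The proof maximizes the constraint function over a line segment of parameters and applies the Fritz John rule for finite programs. The lower level value function is never differentiated. We assume that this function is upper semicontinuous at the solution and that the lower level solution mapping is inner semicompact relative to it. Lower level Lagrange multipliers are obtained when the index mapping is also Lipschitz-like and a constraint qualification holds. The same argument gives their second theorem, on partially calm problems, with a corrected sign and a changed qualification. Examples show that both published statements need correction.

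## 1. Introduction

We study the generalized semi-infinite program (GSIP)

$$\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le 0\ \text{ for all } y\in Y(x):=\{y\in\mathbb R^m\mid v(x,y)\le 0\},\tag{1}$$

where $x\in\mathbb R^n$ and the functions $f$, $g$, and $v=(v_1,\dots,v_l)$ are locally Lipschitz. The value function and the solution mapping of the lower level problem are

$$\phi(x):=\sup_{y\in Y(x)}g(x,y),\qquad Y_0(x):=\{y\in Y(x)\mid g(x,y)=\phi(x)\}.\tag{2}$$

With $\sup\emptyset=-\infty$, the feasible set is $M=\{x\mid\phi(x)\le0\}$.

For smooth data, Jongen, Rückmann, and Stein [1] obtained a Fritz John condition without constraint qualifications, and Stein [2] gave a short proof of it. Lipschitz data were treated by Kanzi and Nobakhtian [3] and by Chen and Chen [4]. The main result of the latter paper, [4, Theorem 8], asserts that at a local solution $\bar x$ there are $y^j\in Y_0(\bar x)$ and nonnegative multipliers with

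$$0\in(\lambda_0\partial f(\bar x),0)+\sum_{j=1}^k\lambda_j\Big[-\partial(-g)(\bar x,y^j)-\sum_{i=1}^l\alpha_i^j\partial v_i(\bar x,y^j)\Big].\tag{3}$$

Its hypotheses are that $Y_0$ is $\phi$-inner semicompact and that $Y$ is Lipschitz-like. Its proof combines a theorem on Lipschitz continuity of marginal functions [5], an estimate of their subgradients [6], the subdifferential rule for maxima, and the sign symmetry of the convexified subdifferential.

As printed, that theorem is false, for three separate reasons (Example 6).

1. The normalization $\sum_{j=1}^k\lambda_j=1$ must include $\lambda_0$.
2. A constraint qualification for $v$ is missing.
3. Upper semicontinuity of $\phi$ is missing.

The first correction is the normalization that the proof in [4] actually produces. The other two are hypotheses of the results that it invokes, [4, Propositions 6 and 7]. Theorem 5 below makes these three corrections and adds no other assumption. It needs upper semicontinuity only at $\bar x$, whereas [4, Proposition 7] needs it on a neighborhood.

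Our proof uses no calculus of value functions. If $x$ is an infeasible point near $\bar x$, we maximize $g$ while the parameter runs over the segment $[\bar x,x]$. The multiplier $u$ of the segment constraint satisfies $\langle u,x-\bar x\rangle\ge0$. It follows that a certain convex cone of directions is locally feasible, and the theorem becomes the ordinary multiplier rule on that cone. The same result then yields a corrected version of [4, Theorem 12].

Several of the ideas are classical. Finding feasible directions from a compact set of lower level Fritz John multipliers is the plan of [1], and inner approximation by convex cones goes back to Dubovitskii and Milyutin [7]. Optimizing over a segment is Rolle's device, familiar in nonsmooth analysis from mean value theorems such as Zagrodny's [8]. Our contribution is to apply it on the graph of $Y$, where it replaces the results on marginal functions.

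## 2. Preliminaries

Write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. A vector $w$ is a regular normal to a closed set $S$ at $z\in S$ if $\langle w,z'-z\rangle\le o(|z'-z|)$ for $z'\in S$. Limits of regular normals at points tending to $z$ form the normal cone $N_S(z)$. The regular and limiting subdifferentials are denoted by $\widehat\partial h$ and $\partial h$, and a Lipschitz function is called regular at a point where they agree. For convex sets and functions these are the objects of convex analysis.

We use the following basic facts for closed sets $S$ and locally Lipschitz functions $h,h_i$; see [9, Chapters 6 and 8–10].

* **(F1)** The mappings $N_S$ and $\partial h$ have closed graphs, and $\partial h$ is locally bounded.
* **(F2)** One has $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$ and $\partial(h_+^2)\subset2h_+\partial h$, where $h_+=\max\{h,0\}$.
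* **(F3)** If $z$ is a local minimizer of $h$ on $S$, then $0\in\partial h(z)+N_S(z)$.

Only to restate conclusions in the forms given in [4] do we need the Clarke objects $\bar N_S=\operatorname{cl}\operatorname{co}N_S$ and $\bar\partial h=\operatorname{co}\partial h$, and the identity $\bar\partial(-h)=-\bar\partial h$ [10, Proposition 2.3.1].

Throughout, $G:=\operatorname{gph}Y=\{(x,y)\mid v(x,y)\le0\}$. This set is closed.

**Definition 1.** (i) $Y_0$ is *$\phi$-inner semicompact* at $\bar x$ if, whenever $x_\nu\to\bar x$ and $\phi(x_\nu)\to\phi(\bar x)$, there are points $y_\nu\in Y_0(x_\nu)$ converging along a subsequence. The constant sequence then shows that $Y_0(\bar x)\neq\emptyset$. We say that *condition (A)* holds if, in addition, $\phi$ is upper semicontinuous at $\bar x$.

(ii) $Y$ is *Lipschitz-like* at $(\bar x,y)\in G$ if there are $L\ge0$ and a neighborhood $V$ of $y$ such that $Y(x)\cap V\subset Y(x')+L|x-x'|\mathbb B$ for all $x,x'$ near $\bar x$.

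(iii) The *qualification (CQ)* holds at $z\in G$ if $\alpha=0$ is the only vector $\alpha\in\mathbb R^l_+$ with $\alpha_iv_i(z)=0$ for all $i$ and $0\in\sum_i\alpha_i\partial v_i(z)$. This is condition (25) of [4].

The next two propositions are well known. We prove them so that the argument rests on (F1)–(F3) alone. The first proof is McShane's penalty argument [11].

**Proposition 2** (Fritz John rule for finite programs). *Let $h_0,\dots,h_q$ be locally Lipschitz, $S$ closed, and $T$ closed and convex. Suppose that $\bar z$ locally minimizes $h_0$ on $S\cap T$ subject to $h_1,\dots,h_q\le0$. Then there are $\mu_i\ge0$ and $w\in N_T(\bar z)$ such that $\mu_ih_i(\bar z)=0$ for $i\ge1$ and*

$$-w\in\sum_{i=0}^q\mu_i\partial h_i(\bar z)+N_S(\bar z),\qquad \sum_{i=0}^q\mu_i+|w|=1.\tag{4}$$

*Proof.* Take a closed ball $B$ about $\bar z$ on which $\bar z$ is optimal. Let $z_\nu$ minimize

$$h_0(z)+|z-\bar z|^2+\nu\sum_{i\ge1}h_i(z)_+^2+\nu\operatorname{dist}(z,T)^2$$

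on $S\cap B$. The minimum is at most $h_0(\bar z)$. Hence every cluster point $z$ of $(z_\nu)$ is feasible and satisfies $h_0(z)+|z-\bar z|^2\le h_0(\bar z)$, so $z_\nu\to\bar z$.

Let $\Pi$ be the projection onto $T$, and put $a_{i\nu}=2\nu h_i(z_\nu)_+$ and $w_\nu=2\nu(z_\nu-\Pi z_\nu)\in N_T(\Pi z_\nu)$. For large $\nu$, (F2) and (F3) give

$$-w_\nu\in\partial h_0(z_\nu)+2(z_\nu-\bar z)+\sum_{i\ge1}a_{i\nu}\partial h_i(z_\nu)+N_S(z_\nu),$$

and $a_{i\nu}=0$ if $h_i(\bar z)<0$. Divide by $1+\sum_ia_{i\nu}+|w_\nu|$ and pass to a subsequential limit using (F1). □

**Proposition 3** (normals to the graph). *Let $z=(\bar x,y)\in G$.*

(i) *If $Y$ is Lipschitz-like at $z$ and $(a,0)\in N_G(z)$, then $a=0$.*

(ii) *If (CQ) holds at $z$, then each $w\in N_G(z)$ lies in $\sum_i\alpha_i\partial v_i(z)$ for some $\alpha\in\mathbb R^l_+$ with $\alpha_iv_i(z)=0$ for all $i$.*

*Proof.* (i) Let $(a,b)$ be a regular normal at a point $(x,y')\in G$ near $z$. For small $t>0$ choose $y_t\in Y(x+ta)$ with $|y_t-y'|\le Lt|a|$. Then $t|a|^2-Lt|a||b|\le o(t)$, so $|a|\le L|b|$. This inequality passes to limits.

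(ii) Take regular normals $w_\nu\to w$ at points $z_\nu\to z$. Each $z_\nu$ locally minimizes $|\cdot-z_\nu|/\nu-\langle w_\nu,\cdot\rangle$ subject to $v\le0$. Proposition 2 and (F1) give, in the limit, $\mu w\in\sum_i\alpha_i\partial v_i(z)$ with nonnegative multipliers, $\mu+\sum_i\alpha_i=1$, and $\alpha_iv_i(z)=0$. By (CQ), $\mu>0$, and we divide by $\mu$. □

## 3. Main Results

Call $(\mu,u)\in\mathbb R_+\times\mathbb R^n$ a *multiplier pair* at $(x,y)\in G$ if

$$(-u,0)\in\mu\,\partial(-g)(x,y)+N_G(x,y),\qquad\mu+|u|=1.\tag{5}$$

By (F1), a limit of multiplier pairs at converging points is a multiplier pair at the limit point. Proposition 2 supplies such pairs as follows.

> (∗) If $T\subset\mathbb R^n$ is closed and convex and $(p,y)$ maximizes $g$ on $G\cap(T\times\mathbb R^m)$, then there is a multiplier pair $(\mu,u)$ at $(p,y)$ with $u\in N_T(p)$.

The following theorem contains the whole argument. The set $X$ is needed only for Theorem 7.

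**Theorem 4** (Fritz John condition for GSIP). *Let $X\subset\mathbb R^n$ be closed, let $\bar x$ locally minimize $f$ on $M\cap X$, and assume (A). Then there are $y^1,\dots,y^k\in Y_0(\bar x)$, multiplier pairs $(\mu_j,u^j)$ at $(\bar x,y^j)$, and $\lambda_0,\dots,\lambda_k\ge0$ with sum $1$ such that*

$$0\in\lambda_0\partial f(\bar x)+\sum_{j=1}^k\lambda_ju^j+N_X(\bar x).\tag{6}$$

*Proof.* We may assume that $\bar x=0$ and $\phi(0)=0$. Indeed, replacing $g$ by $g-\phi(\bar x)$ shrinks $M$, keeps $\bar x$ feasible, and changes neither $Y_0$ nor the multiplier pairs.

There is a closed ball $K$ that meets $Y_0(x)$ for all $x$ near $0$ with $\phi(x)\ge0$. Otherwise there are $x_\nu\to0$ with $\phi(x_\nu)\ge0$ and $Y_0(x_\nu)\cap\nu\mathbb B=\emptyset$. Upper semicontinuity gives $\phi(x_\nu)\to0$, which contradicts inner semicompactness.

Let $C$ be the set of all $u$ that occur in a multiplier pair at some $(0,y)$ with $y\in Y_0(0)\cap K$. It is compact, and it is nonempty by (∗) with $T=\{0\}$. Fix $\varepsilon>0$ and put

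$$\psi(x):=\max_{u\in C}\langle u,x\rangle+\varepsilon|x|.$$

*We claim that every $x$ near $0$ with $\psi(x)\le0$ belongs to $M$.* Suppose instead that $x_\nu\to0$, $\psi(x_\nu)\le0$, and $\phi(x_\nu)>0$. For large $\nu$, let $(p_\nu,y_\nu)$ maximize $g$ on the compact set $G\cap([0,x_\nu]\times K)$. By the choice of $K$, the maximum is at least $\phi(x_\nu)>0$, and it does not increase when $K$ is replaced by $\mathbb R^m$. Since $\phi(0)=0$, we have $p_\nu\ne0$.

By (∗) there is a multiplier pair $(\mu_\nu,u_\nu)$ at $(p_\nu,y_\nu)$ with $u_\nu$ normal to $[0,x_\nu]$ at $p_\nu$. Thus $\langle u_\nu,0-p_\nu\rangle\le0$. As $p_\nu$ is a positive multiple of $x_\nu$,

$$\langle u_\nu,x_\nu\rangle\ge0.$$

Along a subsequence, $(y_\nu,\mu_\nu,u_\nu)\to(y,\mu,u)$. Here $y\in Y(0)\cap K$ and $g(0,y)\ge0$, so $y\in Y_0(0)$ and $u\in C$. For large $\nu$ it follows that

$$\psi(x_\nu)\ge\langle u-u_\nu,x_\nu\rangle+\varepsilon|x_\nu|\ge(\varepsilon-|u-u_\nu|)\,|x_\nu|>0.$$

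This contradiction proves the claim.

Consequently $0$ locally minimizes $f$ on $X$ subject to the single constraint $\psi\le0$. Since $\psi$ is the support function of $\operatorname{co}C+\varepsilon\mathbb B$, this set equals $\partial\psi(0)$. Proposition 2, with $S=X$ and $T=\mathbb R^n$, gives $\lambda\in[0,1]$ such that

$$0\in\lambda\,\partial f(0)+(1-\lambda)(\operatorname{co}C+\varepsilon\mathbb B)+N_X(0).$$

The sets $\partial f(0)$ and $\operatorname{co}C$ are compact, so letting $\varepsilon\downarrow0$ along a suitable sequence yields (6). □

The theorem of Chen and Chen now follows by rescaling.

**Theorem 5** (corrected form of [4, Theorem 8]). *Let $\bar x$ be a local solution of (1) and assume (A). Suppose that, for every $y\in Y_0(\bar x)$, $Y$ is Lipschitz-like and (CQ) holds at $(\bar x,y)$. Then (3) holds for some $y^j\in Y_0(\bar x)$, $\lambda_j\ge0$, and $\alpha_i^j\ge0$ with $\sum_{j=0}^k\lambda_j=1$ and $\alpha_i^jv_i(\bar x,y^j)=0$. More precisely, there are $w^j\in\mathbb R^n$ such that*

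$$0\in\lambda_0\partial f(\bar x)+\sum_{j=1}^k\lambda_jw^j,\qquad (w^j,0)\in-\partial(-g)(\bar x,y^j)-\sum_{i=1}^l\alpha_i^j\partial v_i(\bar x,y^j).\tag{7}$$

*If also $g$ (or $-g$) and all $v_i$ are regular at the points $(\bar x,y^j)$, then, with indices repeated if necessary,*

$$\begin{aligned}0&\in\lambda_0\partial f(\bar x)+\sum_{j=1}^k\lambda_j\Big[-\partial_x(-g)(\bar x,y^j)-\sum_{i=1}^l\alpha_i^j\partial_xv_i(\bar x,y^j)\Big],\\ 0&\in\sum_{j=1}^k\lambda_j\Big[-\partial_y(-g)(\bar x,y^j)-\sum_{i=1}^l\alpha_i^j\partial_yv_i(\bar x,y^j)\Big].\end{aligned}\tag{8}$$

*Proof.* Apply Theorem 4 with $X=\mathbb R^n$. Each $\mu_j$ is positive, since otherwise (5) contradicts Proposition 3(i). By (5) and Proposition 3(ii), the vector $w^j:=u^j/\mu_j$ satisfies the second relation in (7). Dividing the weights $\lambda_0,\lambda_1\mu_1,\dots,\lambda_k\mu_k$ by their positive sum turns (6) into the first relation. Together they imply (3).

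For (8), note that the components of a regular subgradient are regular partial subgradients. Hence $\partial h\subset\partial_xh\times\partial_yh$ wherever $h$ is regular. This handles the $v_i$, and also $-g$ if it is regular. If instead $g$ is regular, then $\partial g$ is convex and

$$\partial(-g)\subset-\partial g\subset(-\partial_xg)\times(-\partial_yg)\subset\operatorname{co}\big[\partial_x(-g)\times\partial_y(-g)\big].$$

The convex combination is absorbed by repeating $y^j$ and splitting $\lambda_j$. □

For continuously differentiable data, (8) gives [4, Corollary 9] with the same corrections. If (CQ) is dropped, the proof still gives (7) with $N_G(\bar x,y^j)$ in place of the sum over $i$.

A Fritz John condition with convexified subdifferentials could not replace Theorem 4 in this proof. For $v=|x|-|y|$, the Lipschitz-like property and (CQ) hold at the origin, yet $0\in\bar\partial v(0,0)$. Such a condition could therefore hold with zero weight on both $f$ and $g$.

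**Example 6** (none of the three corrections can be omitted). Let $n=m=l=1$. In each case $\bar x=0$ is a local solution, and the hypotheses printed in [4, Theorem 8] hold.

(a) Let $f=0$, $g=x$, and $v=-1$. Both (A) and (CQ) hold. The first coordinate of (3) reads $\sum_{j\ge1}\lambda_j=0$, so the normalization must include $\lambda_0$.

(b) Let $f=x$, $g=y-x$, and $v=y^2$. Then $Y\equiv\{0\}$ and $\phi(x)=-x$, so (A) holds, but (CQ) fails. The second coordinate of (3) gives $\sum_{j\ge1}\lambda_j=0$, and the first then gives $\lambda_0=0$.

(c) Let $f=x$, $g=x+\min\{y,2\}-1$, and $v=\min\{|y|-1,\ e^{-|y|}-|x|\}$. Then $Y(0)=[-1,1]$, $\phi(0)=0$, and $Y_0(0)=\{1\}$. For $x\ne0$ the set $Y(x)$ contains all large $y$, so $\phi(x)=x+1$. Thus $0$ is isolated in $M$, and $\phi$-inner semicompactness holds because the relevant sequences are eventually zero. Near $(0,1)$ we have $v=y-1$, so $Y$ is Lipschitz-like and (CQ) holds there. Only upper semicontinuity fails. The first coordinate of (3) reads $\sum_{j\ge0}\lambda_j=0$.

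We turn to the bilevel formulation. Let $\Omega:=\{(x,y)\in G\mid g(x,y)\le0\}$, and suppose that $\phi(\bar x)=0$ and $\bar y\in Y_0(\bar x)$. Following Ye and Zhu [12], the problem is *partially calm* at $(\bar x,\bar y)$ with constant $\kappa>0$ if

$$f(x)-f(\bar x)\ge-\kappa|r|\tag{9}$$

for all $(x,y,r)$ near $(\bar x,\bar y,0)$ with $(x,y)\in\Omega$ and $\phi(x)-g(x,y)\le r$. We use the following qualification.

> (Q) If finitely many $y^j\in Y_0(\bar x)$ and $(b^j,0)\in N_G(\bar x,y^j)$ satisfy $(\sum_jb^j,0)\in N_\Omega(\bar x,\bar y)$, then every $b^j$ is zero.

By Proposition 3(i), it holds whenever $Y$ is Lipschitz-like at all points of $\{\bar x\}\times Y_0(\bar x)$.

**Theorem 7** (corrected form of [4, Theorem 12]). *Let $\phi(\bar x)=0$ and $\bar y\in Y_0(\bar x)$. Assume (A), (Q), and partial calmness at $(\bar x,\bar y)$ with constant $\kappa$. Then there are $y^j\in Y_0(\bar x)$ and $\theta_j\ge0$ with $\sum_j\theta_j=1$ such that*

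$$0\in(\partial f(\bar x),0)+\kappa\partial(-g)(\bar x,\bar y)+N_\Omega(\bar x,\bar y)-\sum_j\big[\kappa\theta_j\partial(-g)(\bar x,y^j)+N_G(\bar x,y^j)\big].\tag{10}$$

*In particular,*

$$0\in(\bar\partial f(\bar x),0)+\kappa\sum_j\theta_j\big[\bar\partial g(\bar x,y^j)-\bar\partial g(\bar x,\bar y)\big]-\sum_j\bar N_G(\bar x,y^j)+\bar N_\Omega(\bar x,\bar y).\tag{11}$$

*Proof.* If $(x,y)\in\Omega$ and $t\ge\phi(x)$, then $r=t-g(x,y)\ge0$. So by (9), the point $(\bar x,\bar y,0)$ locally solves the GSIP

$$\min\ f(x)+\kappa\,(t-g(x,y))\quad\text{s.t.}\quad(x,y,t)\in\Omega\times\mathbb R,\quad g(x,y')-t\le0\ \text{ for all }y'\in Y(x).$$

Its value function is $\phi(x)-t$, and it inherits (A). Its multiplier pairs at an index $y^j$ have the form $(\mu_j,(a^j,0,-\mu_j))$, where $(\mu_j,a^j)\ne0$ and $(-a^j,0)\in\mu_j\partial(-g)(\bar x,y^j)+N_G(\bar x,y^j)$. Theorem 4 and (F2) give $\kappa\lambda_0=\sum_{j\ge1}\lambda_j\mu_j$ and

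$$0\in\lambda_0\big[(\partial f(\bar x),0)+\kappa\partial(-g)(\bar x,\bar y)\big]+\sum_{j\ge1}\lambda_j(a^j,0)+N_\Omega(\bar x,\bar y).$$

If $\lambda_0=0$, then all $\lambda_j\mu_j$ vanish. The vectors $b^j=-\lambda_ja^j$ are then not all zero and violate (Q). Hence $\lambda_0>0$, and division by $\lambda_0$ gives (10) with $\theta_j=\lambda_j\mu_j/(\kappa\lambda_0)$. Finally, (11) follows from $\partial(-g)\subset-\bar\partial g$. □

In [4, Theorem 12], inclusion (11) appears with a plus sign before $\sum_j\bar N_G$. Upper semicontinuity of $\phi$ is not assumed there, although Example 6(c), with $\bar y=1$, shows that it cannot be dropped from Theorem 7. In place of (Q), that theorem makes three assumptions, which for Lipschitz $g$ read as follows:

* the constraints defining $\Omega$ satisfy the analogue of (CQ) at $(\bar x,\bar y)$;
* the cones $N_G(\bar x,y)$, $y\in Y_0(\bar x)$, are pointed;
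* at most $n+1$ vectors $(b^j,0)\in\bar N_G(\bar x,y^j)$, $y^j\in Y_0(\bar x)$, have zero sum only if they all vanish.

**Example 8** (the sign and the qualification). In both cases below, $\bar x=0$ is a local solution, and (A) and the three assumptions just listed hold.

(a) Let $n=m=l=1$, $f=x$, $g=y$, $v=x+y$, and $\bar y=0$. Then $\phi(x)=-x$ and $Y_0(x)=\{-x\}$. In (9) we have $r\ge-x-y\ge-x$, so the problem is partially calm with $\kappa=1$. At the origin, $\bar N_G$ is generated by $(1,1)$, and $\bar N_\Omega$ by $(1,1)$ and $(0,1)$. With the plus sign, every vector on the right of (11) has first coordinate at least $1$. The printed inclusion is therefore false.

(b) Let $n=2$, $m=l=1$, $\bar y=-2$, and

$$f=x_2,\qquad g=\max\{y,\ x_2^2-x_1\},\qquad v=\min\{y+1,\ y^2-x_1\}.$$

Near $0$, the value $\phi(x)$ equals $x_2^2-x_1$ for $x_1<0$ and $\max\{x_2^2-x_1,\sqrt{x_1}\}$ for $x_1\ge0$. It is attained at $y=-2$ and $y=\sqrt{x_1}$, respectively. Hence (A) holds and $0$ is isolated in $M$.

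Here $Y_0(0)=(-\infty,-1]\cup\{0\}$. The cone $N_G(0,y)$ is $\{0\}$ for $y<-1$, $\mathbb R_+(0,0,1)$ for $y=-1$, and $\mathbb R_+(-1,0,0)$ for $y=0$. Near $(0,\bar y)$, the set $\Omega$ is given by the single constraint $g=x_2^2-x_1\le0$. On it, $\phi-g\ge\sqrt{x_1}\ge|x_2|$, so partial calmness holds with $\kappa=1$.

Every subgradient of $g$ and every normal occurring in (11) has zero $x_2$-coordinate, while $\nabla f=(0,1)$. Thus (11) fails with either sign, and correcting the sign alone does not repair [4, Theorem 12].

Replacing each square $s^2$ by $\min\{s^2,1\}$ makes the data in Examples 6 and 8 globally Lipschitz without affecting the conclusions.
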